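# One Random Projection for All Rounds of Robust Federated Learning: A Cube-Root Threshold and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) can be defended against Byzantine clients by computing aggregation weights from random projections of the gradients. The guarantee of Projected Dimensionality Reduction (PDR) uses $\Omega(M)$ rows for $M$ clients, redrawn in each of $T$ rounds. Redrawing looks unavoidable: the broadcast models leak information about the matrix, and roughly $k^2$ adaptive queries defeat any $k$-row linear sketch of the Euclidean norm. We show that it is avoidable and determine its price up to logarithmic factors. Against $B=bM$ adaptive Byzantine clients, one secret matrix with $\mathcal O(B^{1/3}\log(MT))$ rows serves for the whole of training. It gives the order-optimal time-averaged squared error $\mathcal O(b\nu^2)$, where $\nu^2$ is a known bound on the honest dispersion. Conversely, for $T\ge MB$, every server with at most $cB^{1/3}/\log M$ rows suffers error $\Omega(\nu^2)$, whatever its matrix, memory and weighting rule. If its weights are $\mathcal O(1/M)$, training fails even on a quadratic loss with independent bounded noise.

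## 1 Introduction

In FL, a server repeatedly averages gradients sent by clients, some of which may be Byzantine. Robust aggregators limit the damage, often by comparing distances between gradients. If a fraction $b$ of the clients is Byzantine and the honest gradients have mean-square dispersion $\nu^2$, the best possible squared error is of order $b\nu^2$ [1].

Zuo et al. [2] observed that the comparisons can be made after a random projection. Their PDR framework computes weights from projected gradients and applies them to the original ones. With $k\ge 18\epsilon^{-2}(M+2\ln(2T/\delta))$ rows, the error bound grows by a factor $\frac{1+\epsilon}{1-\epsilon}$. The argument needs the matrix to be independent of the current gradients, so each round requires a new one. Other sketched defenses also draw a new matrix in every round [3, 4, 5].

There is a good reason for this practice. Hardt and Woodruff [6] showed that polynomially many adaptive queries break every fixed linear sketch of the norm, even a secret one. Differential privacy protects $k$ rows for about $k^2$ queries [7]. Following Ahmadian, Cohen and Stemmer [8], Cohen and Stemmer [9] showed that this quadratic barrier holds at constant accuracy against every estimator. A defense that needs accurate answers to arbitrary adaptive distance queries therefore needs a number of rows polynomial in $T$.

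We ask how many rows robust training needs *in total*. The answer is governed by the number of attackers, and its exponent is $1/3$. Our contributions are the following.

- **One projection suffices.** A fixed Gaussian matrix with $\mathcal O(B^{1/3}\log(MT))$ rows gives time-averaged error $\mathcal O(b\nu^2)$ at any fixed confidence (Theorem 3.5), and a corresponding convergence guarantee (Theorem 3.7). PDR uses $\Omega(MT)$ rows in total. In particular, $k$ rows withstand nearly $k^3$ attackers with a constant-factor loss, although about $k^2$ queries break norm estimation.
- **The exponent is optimal.** For $T\ge MB$, no server with $k\le cB^{1/3}/\log M$ rows achieves error below a constant times $\nu^2$ (Theorem 3.8).
- **The threshold appears in ordinary training.** Below it, up to logarithmic factors, a server with weights $\mathcal O(1/M)$ fails on $F(w)=\|w\|^2/2$ against attackers who see only the broadcast models (Theorem 3.9).

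Several ingredients come from earlier work. Removing clients by cumulative statistics follows [10], and removing conflicting pairs follows player elimination [11]. Disposable sketches and union bounds over computation paths are from [12]. Paying only for positive answers is the sparse vector idea [13], whose usual privacy accounting charges $\sqrt B$ for $B$ such answers. We use information accounting instead, in the spirit of [14]. Our attack averages over scales as in [6] and uses the rank-one update of evolution strategies [15]. The attack in [9] also works with the query covariance.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, $\Pi_U$ is the orthogonal projection onto $U$, and $\mathrm{sig}(x)=1/(1+e^{-x})$. The symbols $c,C$ denote positive absolute constants.

## 2 Methodology

### 2.1 Problem Setup

**Clients:** There are $M$ clients of equal importance. An unknown fixed set $\mathcal B$ of $B\ge1$ clients is Byzantine, and $b=B/M\le 1/3$. The others form the honest set $\mathcal H$. In round $t=0,\dots,T-1$, client $m$ sends $g_m^t\in\mathbb R^p$. Write

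$$\bar g^t=\frac1{|\mathcal H|}\sum_{m\in\mathcal H}g_m^t,\qquad V^t=\frac1{|\mathcal H|}\sum_{m\in\mathcal H}\|g_m^t-\bar g^t\|^2 .$$

**Definition 2.1 ($k$-Row Server).** Before round 0, the server draws a secret matrix $P\in\mathbb R^{k\times p}$ from any distribution. In round $t$ it chooses a probability vector $\alpha^t$ as a function of $P$, its private randomness, and the projections $(Pg_m^s)_{m,\,s\le t}$. Its aggregate and its error are

$$g^t=\sum_m\alpha_m^tg_m^t,\qquad \mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\|g^t-\bar g^t\|^2 .$$

A server that draws several matrices independently of the data is covered by stacking them. Thus $k$ counts all the rows ever used.

**Adaptive attacks:** An *environment* chooses $\mathcal B$ at the start. It then chooses all $M$ vectors in each round from its own randomness and the earlier weights. Honest vectors may depend on the past, as they do in training through the update $w^{t+1}=w^t-\eta g^t$.

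### 2.2 Algorithm

We use the following form of the subspace embedding theorem.

**Lemma 2.2 (Gaussian Embedding [16, Theorem II.13]).** Let $A\in\mathbb R^{r\times p}$ have independent $\mathcal N(0,1/r)$ entries, and fix a subspace of dimension at most $r/16$. With probability at least $1-2e^{-r/32}$, every $x$ in the subspace satisfies $\|x\|/2\le\|Ax\|\le2\|x\|$.

Our server averages over a set of active clients. It removes two clients when their trajectories are far apart, relative to a threshold $\theta$. The matrix $P$ has four parts, sized by a parameter $d\approx B^{1/3}$.

- **Working sketch $A_1$:** It measures trajectories modulo a subspace $U$. The attackers may learn enough to distort it.
- **Reference sketch $A_2$:** It detects vectors on which $A_1$ is distorted, and these are added to $U$. It also detects when about $B/d$ distant clients are active at once.
- **Coarse sketch $A_3$:** It measures whole trajectories, but only against the loose threshold $\sqrt d\,\theta$.
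- **Audit blocks:** There are $3d$ small blocks. Each is used once, to remove a group of distant clients found by $A_2$.

Appendix A specifies the procedure as Algorithm 1.

## 3 Theoretical Results

### 3.1 Assumptions

The first two assumptions are properties of a run. In both, $\nu>0$ is known to the server.

**Assumption 3.1 (Average Dispersion).** $\frac1T\sum_tV^t\le\nu^2$.

**Assumption 3.2 (Uniform Dispersion).** $\frac1T\sum_t\|g_m^t-\bar g^t\|^2\le\nu^2$ for every $m\in\mathcal H$.

**Assumption 3.3 (Standard FL Conditions).** The average $F$ of the honest losses $F_m$ is $L$-smooth and bounded below by $F^*$, and $\|\nabla F_m-\nabla F\|\le\kappa$. Given the past, the honest $g_m^t$ are independent, with means $\nabla F_m(w^t)$ and variances at most $\sigma^2$.

### 3.2 Convergence Analysis

The main tool concerns an *analyst* who interacts, for a bounded number of moves, with a hidden standard Gaussian matrix $G\in\mathbb R^{r\times p}$. The analyst maintains a subspace $U$, initially $\{0\}$, and chooses adaptively between two moves.

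- **Exposure:** It picks a unit vector $u\perp U$, learns $Gu$, and adds $u$ to $U$.
- **Question:** It picks a number $\lambda$ and a function $\varphi$ that is $\lambda$-Lipschitz, in Frobenius norm, on the matrices agreeing with $G$ on $U$. It learns a bit $\beta\sim\mathrm{Bernoulli}(\mathrm{sig}(\varphi(G)))$.

**Lemma 3.4.** Suppose the analyst makes exactly $d$ exposures $u_1,\dots,u_d$. Let $\mathcal I=\mathbb E\sum_q\lambda_q^2\beta_q$, summed over its questions. If a set $\mathcal E\subseteq\mathbb R^{r\times d}$ has standard Gaussian measure at most $e^{-s}$, where $s>0$, then

$$\Pr[(Gu_1,\dots,Gu_d)\in\mathcal E]\le\frac{\mathcal I+2e^{-s/2}}{s}.$$

*Proof.* See Appendix B.

**Theorem 3.5.** Let $\delta\in(0,1)$. Algorithm 1 is a $k$-row server with weights at most $6/M$ and

$$k\le C\,B^{1/3}\,\delta^{-1/2}\ln(MT/\delta).$$

For every environment, the following implications hold on an event of probability at least $1-\delta$.

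1. If $\theta^2=16T\nu^2/b$ and Assumption 3.1 holds, then $\mathrm{Err}\le Cb\nu^2$.
2. If $\theta^2=4T\nu^2$ and Assumption 3.2 holds, then $\mathrm{Err}\le Cb^2\nu^2$.

*Proof.* See Appendix C.

**Remark 3.6 (Origin of the Cube Root).** Ignoring logarithms, the proof balances three effects.

- **Leakage:** Each of the $\mathcal O(B)$ removals costs about $1/k$ in Lemma 3.4. Distorting $A_1$ in one new direction requires a cost of about $k$. Hence $\dim U\lesssim B/k^2\approx d$.
- **Protection:** The loose threshold makes each removal $d$ times cheaper for $A_3$. The total cost $B/(dk)$ is too small to distort it even once.
- **Compensation:** The loose threshold admits clients with $d$ times too much energy. With $\mathcal O(d)$ audits, fewer than $B/d$ of them are active together, and the two factors of $d$ cancel.

Both $U$ and the audits must fit into $k$ rows. This requires $d\lesssim k$, that is, $B\lesssim k^3$.

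**Theorem 3.7.** Under Assumption 3.3, run Algorithm 1 as in Theorem 3.5(1), with $\nu^2=(\sigma^2+\kappa^2)/\delta>0$ and step size $\eta\le1/L$. With probability at least $1-3\delta$,

$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w^t)\|^2\le\frac{2(F(w^0)-F^*)}{\eta T}+\frac{Cb(\sigma^2+\kappa^2)}{\delta}.$$

*Proof.* See Appendix D.

### 3.3 Lower Bound Analysis

**Theorem 3.8.** Let $p\ge2M$, $T\ge MB$, $\nu>0$ and $1\le k\le cB^{1/3}/\ln M$. There is an environment that observes only the aggregates and keeps the honest vectors within distance $\nu$ of each other in every round, such that every $k$-row server has

$$\Pr[\mathrm{Err}\ge\nu^2/5000]\ge0.9 .$$

*Proof.* See Appendices E and F.

This environment satisfies Assumptions 3.1 and 3.2 surely. Below the threshold, the optimal error $b\nu^2$ is therefore inflated by $\Omega(1/b)$. The environment adapts the honest vectors to stop the server from relying on a small fixed committee. If the server already spreads its weights, no such adaptation is needed.

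**Theorem 3.9.** For each $W\ge1$ there is $c_W>0$ with the following property. Let $p\ge2M$, $T\ge B$, $D\ge1$, $\eta\in[1/T,1]$ and

$$1\le k\le c_WB^{1/3}/\ln(DMT).$$

There is an instance of Assumption 3.3 with $F_m(w)=\|w\|^2/2$, $\kappa=0$ and $\sigma^2=2$, and an attack that observes only the broadcast models. Against it, every $k$-row server with weights at most $W/M$ satisfies, with probability at least $0.9$,

$$\frac1T\sum_{t=0}^{T}\|\nabla F(w^t)\|^2\ge D\sigma^2 .$$

*Proof.* See Appendix G.

### 3.4 Time Complexity Analysis

Algorithm 1 generates its matrix once. Each round costs $\mathcal O(Mpk)$ operations for projection and reconstruction, and $\mathrm{poly}(M,k)$ operations for the weights, since trajectory distances are kept as running sums. Our optimality claim concerns the number of rows, not the running time.

## 4 Conclusion

The $\Omega(MT)$ random rows used by PDR can be reduced to $B^{1/3}$, up to logarithmic factors, and for long training runs no further. Our upper bound has limitations. It uses a particular aggregator with memory and a known dispersion bound, it controls the time-averaged error rather than the error of each round, and its constants are not optimized. The logarithmic factors, the dependence on $\delta$, and the threshold for unrestricted weights when $T<MB$ remain open.

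## Appendix A: Algorithm Workflow

For a sufficiently large absolute integer $C_0\ge256$, set

$$\ell=\lceil\ln(100M^2T/\delta)\rceil,\qquad d=\lceil2B^{1/3}\delta^{-1/2}\rceil,\qquad r=C_0d\ell .$$

Then $d\ge2$ and $(d+B)/d^3\le\delta$. Padding vectors with zeros, we may assume $p\ge d$.

The matrix $P$ stacks independent Gaussian matrices $A_1,A_2,A_3$ with $r$ rows each and $Q_1,\dots,Q_{3d}$ with $64\ell$ rows each. All are normalized as in Lemma 2.2. Thus $k=\mathcal O(d\ell)$.

For $Y,Z\ge0$, the randomized comparison $\mathrm{Test}(Y,Z)$ returns 1 with probability

$$\mathrm{sig}\Big(3\ell\,\frac{Y-Z}{Y+Z}\Big),$$

and 0 otherwise. We put $\mathrm{Test}(0,0)=0$. Each potential test has its own independent uniform random variable.

Write $x_{ij}^t=g_i^t-g_j^t$, and let $X_{ij}^t$ be the matrix with columns $x_{ij}^0,\dots,x_{ij}^t$. Pairs are processed in a fixed order.

**Algorithm 1.** Initially all clients are active and $U=\{0\}$. In round $t$:

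1. **Calibrate.** For each active pair, compute $D_a=\mathrm{dist}(A_ax_{ij}^t,A_aU)$ for $a=1,2$. If $\mathrm{Test}(D_1,8D_2)$ or $\mathrm{Test}(D_2,8D_1)$ returns 1, *store* $x_{ij}^t$ by adding it to $U$, and put $y_{ij}^t=0$. Otherwise put $y_{ij}^t=D_1$.
2. **Screen.** For each pair that is still active, let $Y_{ij}^t=(\sum_{s\le t}(y_{ij}^s)^2)^{1/2}$. Remove both clients if $\mathrm{Test}(Y_{ij}^t,64\theta)=1$. Otherwise, remove both if $\mathrm{Test}(\|A_3X_{ij}^t\|_F,16\sqrt d\,\theta)=1$.
3. **Audit.** Form the graph of active pairs with $\|A_2X_{ij}^t\|_F>8\theta$. If it has a matching of size at least $B/d$, take the next unused block $Q$ and greedily remove a maximal matching of the active pairs with $\|QX_{ij}^t\|_F>2\theta$.
4. **Aggregate.** Give equal weights to the active clients.

The algorithm *aborts* as soon as $d$ vectors have been stored, more than $5B/4$ pairs have been removed, or an audit finds no unused block. It then uses weights $1/M$.

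Only projections of the stored vectors are needed. A vector in $U$ is never stored, so $\dim U$ equals the number of stores. Before an abort, at least $M-5B/2\ge M/6$ clients are active, which gives the bound on the weights.

## Appendix B: Proof of Lemma 3.4

By conditioning on its coins, we may assume that the analyst is deterministic. The transcript determines $G\Pi_U$. By induction on the moves, the hidden part $G\Pi_{U^\perp}$ has conditional density proportional to

$$\mathcal L=\prod_q\mathrm{sig}(\varphi_q)^{\beta_q}\big(1-\mathrm{sig}(\varphi_q)\big)^{1-\beta_q}$$

with respect to the standard Gaussian measure on matrices that vanish on $U$. This function is positive, bounded and Lipschitz. All gradients below therefore exist almost surely, and differentiation under Gaussian integrals is valid.

The gradient of $\ln\mathcal L$ in the hidden part, evaluated at $G$, is

$$S=\sum_q\big(\beta_q-\mathrm{sig}(\varphi_q(G))\big)\,\nabla\varphi_q(G)\,\Pi_{U^\perp}.$$

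Given $G$ and the past, a question adds to $S$ a term with mean zero and second moment at most $\lambda_q^2\,\mathrm{sig}(\varphi_q(G))$. This bound is the conditional mean of $\lambda_q^2\beta_q$. An exposure of $u$ decreases $\|S\|_F^2$ by exactly $\|Su\|^2$. If $S_i$ is the value of $S$ just before exposure $i$, it follows that

$$\sum_{i=1}^d\mathbb E\|S_iu_i\|^2\le\mathcal I. \tag{1}$$

Given the transcript before exposure $i$, let $\psi$ be the density of $Gu_i$ with respect to $\mathcal N(0,I_r)$. It is obtained by integrating $\mathcal L$ over the other hidden coordinates and normalizing. Hence

$$\nabla\ln\psi(Gu_i)=\mathbb E[S_iu_i\mid\text{transcript},\,Gu_i].$$

The Gaussian logarithmic Sobolev inequality [17] states that a law with density $\psi$ has relative entropy at most $\frac12\mathbb E_\psi\|\nabla\ln\psi\|^2$ with respect to the Gaussian. By Jensen's inequality, the expected relative entropy at exposure $i$ is at most $\frac12\mathbb E\|S_iu_i\|^2$.

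By convexity, conditioning only on the earlier exposed columns cannot increase this expectation. The chain rule and (1) show that $(Gu_1,\dots,Gu_d)$ has relative entropy at most $\mathcal I/2$ with respect to a standard Gaussian matrix. The variational formula for relative entropy, applied to $\frac s2\mathbf 1_{\mathcal E}$, gives

$$\frac s2\Pr[\mathcal E]\le\frac{\mathcal I}2+\ln(1+e^{s/2}e^{-s})\le\frac{\mathcal I}2+e^{-s/2}.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 3.5

The events in C.1–C.4 concern the run up to any abort.

### C.1 Tests and audit blocks

A test *errs* if it returns 1 although $Z\ge2Y$, or returns 0 although $Y\ge2Z$ and $Y>0$. Each test errs with conditional probability at most $e^{-\ell}$, and there are at most $2M^2T$ tests. The event $E_0$ that none errs thus fails with probability at most $\delta/50$.

We will also use the following fact.

> (∗) If one argument of a test is fixed at $Z>0$, the input to $\mathrm{sig}$ is a $(6\ell/Z)$-Lipschitz function of the other argument.

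An audit block is independent of the run before its use. Let $E_Q$ be the event that each block, when used, preserves the norms of all the differences so far within a factor 2. By Lemma 2.2, $E_Q$ fails with probability at most $M^2T^2e^{-2\ell}\le\delta/100$.

### C.2 The reference sketch

Let $E_2$ be the event that $A_2$ preserves norms within a factor 2 on $U+\mathrm{span}(x)$, for every vector $x$ and current subspace $U$ in Step 1.

Fix all randomness except $A_2$. This matrix influences the run only through the decisions to store and to audit. There are at most $M^2T$ such decisions, and at most $5d$ are positive. Hence there are at most $(M^2T+1)^{5d}\le e^{5d\ell}$ decision patterns.

Each pattern determines, without reference to $A_2$, at most $M^2T$ subspaces of dimension at most $d$. Lemma 2.2 gives

$$\Pr[E_2^c]\le e^{5d\ell}\cdot M^2T\cdot2e^{-8d\ell}\le\delta/100 .$$

Consider Step 1 on $E_0\cap E_2$, and put $\rho=\mathrm{dist}(x,U)$. Then $D_2\in[\rho/2,2\rho]$. If $D_1$ also lies in this interval, both tests return 0. Therefore

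$$x\text{ is stored}\ \Longrightarrow\ D_1/\rho\notin[1/2,2]. \tag{2}$$

If $x$ is not stored, then $D_1$ and $D_2$ are within a factor 16, so $D_1\in[\rho/32,32\rho]$.

Let $\rho_{ij}^t$ be the distance from $x_{ij}^t$ to $U$ just after this vector is processed, and let $R_{ij}^t=(\sum_{s\le t}(\rho_{ij}^s)^2)^{1/2}$. On $E_0\cap E_2$ we obtain

$$R_{ij}^t/32\le Y_{ij}^t\le32R_{ij}^t\le32\|X_{ij}^t\|_F. \tag{3}$$

In particular, on this event the first test of Step 2 returns 1 whenever $R_{ij}^t>4096\theta$.

### C.3 The working sketch

We show that $d$ stores are unlikely. Consider an analyst for $G=\sqrt rA_1$ who knows the environment and all the other matrices. It simulates the run, and so knows the full client vectors. At each store, it exposes the normalized component of the stored vector orthogonal to $U$. It halts at an abort, or when the current subspace violates $E_2$. It handles the tests involving $A_1$ as follows.

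- **Step 1:** If $\rho=0$, both answers are 0. Otherwise, since $A_1U$ is known, $D_1$ is a $(\rho/\sqrt r)$-Lipschitz function of the hidden part of $G$. The tests compare it with $8D_2$ and $D_2/8$, which are known and at least $\rho/16$. By (∗), they are questions with $\lambda\le96\ell/\sqrt r$.
- **Step 2:** If $R_{ij}^t>4096\theta$, the analyst takes the answer to be 1 without asking. Otherwise it asks. All earlier subspaces lie in the current $U$, so a perturbation $\Delta$ of $G$ that vanishes on $U$ changes each $y_{ij}^s$ by at most $\|\Delta\|_F\,\rho_{ij}^s/\sqrt r$. Thus $Y_{ij}^t$ is $(R_{ij}^t/\sqrt r)$-Lipschitz, and $\lambda\le384\ell/\sqrt r$.

At the end, the analyst makes arbitrary further exposures to reach $d$. The abort rules allow at most $2d+3B$ positive answers, so

$$\mathcal I\le(384\ell)^2(2d+3B)/r .$$

Couple the simulation to the real run by using the same uniform variables. By the observation after (3), the two agree on $E_0\cap E_2$.

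Suppose this event holds and $d$ vectors are stored. By (2), each column $A_1u_i$ has distance outside $[1/2,2]$ from the span of the preceding columns. For a Gaussian matrix these $d$ distances are independent, by rotation invariance. By Lemma 2.2, each lies outside $[1/2,2]$ with probability at most $2e^{-r/32}\le e^{-r/64}$. Lemma 3.4 with $s=dr/64$ gives

$$\Pr[E_0\cap E_2\cap\{d\text{ stores}\}]\le\frac{64\mathcal I}{dr}+e^{-\ell}\le\frac{C(d+B)}{C_0^2d^3}+e^{-\ell}\le\frac\delta4 .$$

### C.4 The coarse sketch

Let $E_3$ be the event that $\|x\|/8\le\|A_3x\|\le8\|x\|$ for every vector that completes Step 1 without an abort.

Consider an analyst for $G=\sqrt rA_3$ who knows everything else and simulates the run. It again exposes every stored direction. It asks two kinds of question.

- **Monitoring:** After each nonzero $x$ completes Step 1, it runs the extra tests $\mathrm{Test}(\|A_3x\|,4\|x\|)$ and $\mathrm{Test}(\|x\|/4,\|A_3x\|)$. These have $\lambda\le24\ell/\sqrt r$. If either returns 1, the analyst exposes the new direction of $x$, if there is one, and halts.
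- **Screening:** At the second test of Step 2, it halts if $R_{ij}^t>4096\theta$. This never happens on $E_0\cap E_2$. Otherwise, $\|A_3X_{ij}^t\|_F$ is $(R_{ij}^t/\sqrt r)$-Lipschitz in the hidden part, so the test is a question with $\lambda\le1536\ell/\sqrt{dr}$.

There are at most $d$ exposures, which we again pad to $d$. At most two monitoring answers and $3B$ screening answers are positive, so $\mathcal I\le C\ell^2(1+B/d)/r$.

Some monitoring test errs with probability at most $\delta/100$. Suppose none errs, $E_0\cap E_2$ holds, and $E_3$ fails. Then a monitoring test returns 1, and its vector satisfies $\|A_3x\|/\|x\|\notin[1/2,2]$. This vector lies in the exposed subspace. Hence $(A_3u_1,\dots,A_3u_d)$ has a singular value outside $[1/2,2]$. Lemmas 2.2 and 3.4, with $s=r/64$, give

$$\Pr[E_0\cap E_2\cap E_3^c]\le\frac\delta{100}+\frac{C(d+B)}{C_0^2d^3}+e^{-\ell}\le\frac\delta4 .$$

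### C.5 The aggregation error

With probability at least $1-\delta$, the events $E_0,E_Q,E_2,E_3$ hold and fewer than $d$ vectors are stored. The rest of the proof is deterministic. Put

$$z_m^t=g_m^t-\bar g^t,\qquad e_m(t)=\Big(\sum_{s\le t}\|z_m^s\|^2\Big)^{1/2}.$$

Call a client *good* if it is honest and $e_m(T-1)\le\theta/2$. In case 2, all honest clients are good. In case 1, $\sum_{m\in\mathcal H}e_m(T-1)^2\le MT\nu^2$, so at most $B/4$ honest clients are not good.

**No abort occurs.** Two good clients satisfy $\|X_{ij}^t\|_F\le\theta$. For this pair,

$$Y_{ij}^t\le32\theta,\qquad\|A_3X_{ij}^t\|_F\le8\theta,\qquad\|QX_{ij}^t\|_F\le2\theta,$$

so they are never removed together. At most $5B/4$ pairs are therefore removed, and at least $M-5B/2\ge B/2\ge B/d$ good clients remain active.

An edge of the $A_2$-graph has $\|X_{ij}^t\|_F>4\theta$, so it is also an edge of the $Q$-graph. A maximal matching has at least half the size of a maximum one. Each audit thus removes at least $B/(2d)$ pairs, and the $3d$ blocks are never exhausted.

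**Active clients are controlled.** Every client that is active at the end of round $t$ has passed Step 2 with an active good client. That pair has $\|A_3X_{ij}^t\|_F\le32\sqrt d\,\theta$. By $E_3$,

$$e_m(t)\le257\sqrt d\,\theta\quad\text{for every active }m. \tag{4}$$

Call an active client *distant* in round $t$ if $e_m(t)>17\theta$. In the $A_2$-graph, each distant client is adjacent to every active good client. After Step 3 this graph has no matching of size at least $B/d$, because an audit leaves it with no edges. Hence fewer than $B/d$ clients are distant.

**Summation.** Let $\mathcal A^t$ be the active set. Since $\sum_{m\in\mathcal H}z_m^t=0$,

$$|\mathcal A^t|\,(g^t-\bar g^t)=\sum_{m\in\mathcal B\cap\mathcal A^t}z_m^t-\sum_{m\in\mathcal H\setminus\mathcal A^t}z_m^t .$$

Split the first sum into distant and other clients. For each of the three resulting sums, apply Cauchy–Schwarz in each round and add the squared norms over $t$.

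- By (4), the distant Byzantine clients contribute at most $\frac Bd\cdot B\cdot257^2d\,\theta^2=257^2B^2\theta^2$.
- The other active Byzantine clients contribute at most $B\cdot B\cdot17^2\theta^2$.
- The removed honest clients contribute at most $\frac{5B}2\sum_me_m(T-1)^2$, summed over the honest clients that are ever removed. This is at most $\frac52BMT\nu^2$ in case 1 and $\frac{25}4B^2T\nu^2$ in case 2.

Since $|\mathcal A^t|\ge M/6$, substituting the value of $\theta$ proves both claims. $\blacksquare$

## Appendix D: Proof of Theorem 3.7

Smoothness and $\eta\le1/L$ give

$$F(w^{t+1})\le F(w^t)-\frac\eta2\|\nabla F(w^t)\|^2+\frac\eta2\|g^t-\nabla F(w^t)\|^2 .$$

Summing over $t$ yields

$$\frac1T\sum_t\|\nabla F(w^t)\|^2\le\frac{2(F(w^0)-F^*)}{\eta T}+2\,\mathrm{Err}+\frac2T\sum_t\|\bar g^t-\nabla F(w^t)\|^2 .$$

Assumption 3.3 implies $\mathbb EV^t\le\sigma^2+\kappa^2$ and $\mathbb E\|\bar g^t-\nabla F(w^t)\|^2\le\sigma^2/(M-B)\le\frac32b\sigma^2$. Apply Markov's inequality at level $\delta$ to both time averages, and then Theorem 3.5(1). $\blacksquare$

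## Appendix E: The Probing Procedure

Both lower bounds spend one Byzantine client on each step of the following procedure. Fix integers $n,N\ge2$ and a number $\Lambda$ with $16\ln N\le\Lambda\le N$. Put $\omega=\sqrt{\Lambda/(8nN)}\le1/2$ and $\Sigma_1=I_n$.

In step $j=1,\dots,N$, independently draw $\zeta\sim\mathcal N(0,I_n)$, a uniform $u\in[-\Lambda,\Lambda]$, and one of three equally likely types. The probe is

$$a_j=\begin{cases}0&\text{(idle)},\\ e^u\,\Sigma_j^{1/2}\zeta&\text{(learn)},\\ e^\Lambda\,\Sigma_j^{1/2}\zeta&\text{(strike)}.\end{cases}$$

The procedure then receives a response $h_j\in[0,1]$. After a learning step, it forms

$$\tilde\Sigma=\Sigma_j^{1/2}(I+\omega h_jZ)\Sigma_j^{1/2},\qquad Z=\zeta\zeta^\top-I,$$

and obtains $\Sigma_{j+1}$ by lowering to 1 every eigenvalue of $\tilde\Sigma$ that exceeds 1. After other steps, $\Sigma_{j+1}=\Sigma_j$.

Step $j$ is a *hit* if $h_j\|a_j\|\ge e^{\Lambda/16}$. Let $\tau$ be the first hit, or $N$ if there is none. Let $\mathcal F_j$ be the history before step $j$, including the responder's secrets.

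**Lemma E.1.** Suppose that, given $\mathcal F_j$ and the draws of step $j$, the mean of $h_j$ is $f_j(a_j)$, where $f_j$ is an $\mathcal F_j$-measurable, 1-Lipschitz function. Suppose also that every $f_j$ is invariant under translations along one $\mathcal F_1$-measurable unit vector $v$. Then

$$\mathbb E\sum_{j\le\tau}f_j(0)\le100\sqrt{n^3\Lambda^3N}.$$

*Proof.* Write $\phi_j(u)=\mathbb E_\zeta f_j(e^u\Sigma_j^{1/2}\zeta)$.

**The variance along $v$ survives.** Consider a learning step and put $q=\Sigma_j^{-1/2}v$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,

$$v^\top\tilde\Sigma^{-1}v\le\|q\|^2-\omega h_j\,q^\top Zq+2\omega^2\|Zq\|^2 .$$

The value $f_j(a_j)$ does not depend on the component of $\zeta$ along $q$, so the middle term has mean zero. Moreover, $\mathbb EZ^2=(n+1)I$ and $\Sigma_{j+1}^{-1}\preceq\tilde\Sigma^{-1}+I$. It follows that

$$\mathbb E\,v^\top\Sigma_{j+1}^{-1}v\le(1+4n\omega^2)\,\mathbb E\,v^\top\Sigma_j^{-1}v+1 .$$

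Thus $\mathbb E\,v^\top\Sigma_j^{-1}v\le Ne^{\Lambda/2}\le e^\Lambda$ for all $j\le N$. By Markov's inequality and Cauchy–Schwarz, $v^\top\Sigma_jv\ge e^{-3\Lambda/2}$ except with probability $e^{-\Lambda/2}$. When this bound holds, a strike has standard deviation at least $e^{\Lambda/4}$ along $v$. Consequently,

$$\Pr[\text{step }j\text{ is a strike and }\|a_j\|<e^{\Lambda/8}]\le e^{-\Lambda/2}+e^{-\Lambda/8}.$$

Any other strike before step $\tau$ has $h_j\le e^{-\Lambda/16}$. Since $\{j\le\tau\}\in\mathcal F_j$,

$$\mathbb E\sum_{j\le\tau}\phi_j(\Lambda)=3\,\mathbb E\sum_{j\le\tau}h_j\mathbf 1[\text{strike}]\le3(1+3Ne^{-\Lambda/16})\le12. \tag{5}$$

**The volume decreases.** Let $\Phi(\Sigma)=\ln\det(I+e^{4\Lambda}\Sigma)$. This function is nonnegative, monotone and concave, and $\Phi(I)\le5n\Lambda$. Work in an eigenbasis of $\Sigma_j$, with eigenvalues $\lambda_i$. In a learning step,

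$$\Phi(\Sigma_{j+1})-\Phi(\Sigma_j)\le\omega h_j\Big(\|\zeta\|^2-n-\sum_i\frac{\zeta_i^2-1}{1+e^{4\Lambda}\lambda_i}\Big).$$

Differentiating the Gaussian density in its scale gives $\phi_j'(u)=\mathbb E_\zeta[f_j(e^u\Sigma_j^{1/2}\zeta)(\|\zeta\|^2-n)]$. Conditionally on $\mathcal F_j$ and on a learning step, we therefore have

$$\mathbb E[h_j(\|\zeta\|^2-n)]=\frac{\phi_j(\Lambda)-\phi_j(-\Lambda)}{2\Lambda}.$$

Comparing $f_j(a_j)$ with its value at $\zeta_i=0$ shows that $|\mathbb E[h_j(\zeta_i^2-1)]|\le e^\Lambda\sqrt{2\lambda_i}$. Since $1+e^{4\Lambda}\lambda_i\ge2e^{2\Lambda}\sqrt{\lambda_i}$, each term of the sum contributes at most $e^{-\Lambda}$. Summing up to $\tau$ gives

$$-5n\Lambda\le\frac\omega3\,\mathbb E\sum_{j\le\tau}\Big(\frac{\phi_j(\Lambda)-\phi_j(-\Lambda)}{2\Lambda}+ne^{-\Lambda}\Big).$$

Finally, $\Sigma_j\preceq I$ implies $f_j(0)\le\phi_j(-\Lambda)+\sqrt n\,e^{-\Lambda}$. Together with (5), this yields

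$$\mathbb E\sum_{j\le\tau}f_j(0)\le12+\frac{30n\Lambda^2}{\omega}+Ne^{-\Lambda}(2n\Lambda+\sqrt n)\le100\sqrt{n^3\Lambda^3N}.\qquad\blacksquare$$

## Appendix F: Proof of Theorem 3.8

By scaling, take $\nu=3$. Put $n=k+1$, $N=B$, $\Lambda=48\ln M$ and $K=\lfloor T/N\rfloor\ge M$. For small $c$, the parameters satisfy the conditions of Appendix E, and $n<M$. We use three blocks of coordinates, $\mathbb R^n\times\mathbb R^M\times\mathbb R$, and write $\mathbf e_m$ for the standard basis of the second. Since $n>k$, the first block contains a unit vector $v\in\ker P$.

**The environment.** Draw a uniform ordering $J_1,\dots,J_M$ of the clients and let $\mathcal B=\{J_1,\dots,J_B\}$. Divide the first $NK\ge T/2$ rounds into $N$ epochs of length $K$. In any remaining rounds, all clients send zero.

At the start of epoch $j$, draw independent vectors $\xi_m$, uniform on $[-\sqrt n,\sqrt n]^n$, and take the probe $a_j$ of Appendix E. Put $\gamma=8K/M\ge1$. In round $t$ of the epoch, let $s_m^t=1$ if $m\in\{J_1,\dots,J_{j-1}\}$, or if $m$ has received total weight at least $\gamma$ earlier in this epoch. Otherwise let $s_m^t=0$. Client $m$ sends

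$$g_m^t=\Big(\frac{\xi_m+a_j\mathbf 1[m=J_j]}{n},\ \mathbf e_m,\ s_m^t\Big).$$

Squared distances between honest vectors are at most $4+2+1\le\nu^2$. The second block of $g^t$ equals $\alpha^t$, so the aggregates reveal all that the environment needs.

Define

$$h_{j,m}=\frac1{2\gamma}\sum_{t\text{ in epoch }j}\alpha_m^t(1-s_m^t).$$

The sum is at most $\gamma+1$, so $h_{j,m}\in[0,1]$. The response to the probe is $h_j=h_{j,J_j}$. Let $\bar h_j$ be the average of $h_{j,m}$ over $m\notin\{J_1,\dots,J_{j-1}\}$.

**Lemma E.1 applies.** Let $\mathcal F_j$ contain $P$, the server's randomness, the earlier epochs, and $J_1,\dots,J_{j-1}$. Let $f_j(a)$ be the conditional mean of $h_j$ when the probe is $a$.

Translating $a$ along $v$ changes no projection, and hence no weight. The probe enters only through $\xi_{J_j}+a$. The laws of $\xi+a$ and $\xi+a'$ have total variation distance at most $\|a-a'\|_1/(2\sqrt n)\le\|a-a'\|$, so $f_j$ is 1-Lipschitz.

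In an idle epoch, $J_j$ is uniform among the remaining clients and independent of the epoch's messages and weights. The lemma therefore gives

$$\mathbb E\sum_{j\le\tau}\bar h_j\mathbf 1[\text{idle}]=\frac13\,\mathbb E\sum_{j\le\tau}f_j(0)\le34\sqrt{n^3\Lambda^3N}. \tag{6}$$

**Small error excludes hits.** Suppose $\mathrm{Err}<1/512$. The first block of $g^t-\bar g^t$ has norm at least $\alpha_{J_j}^t\|a_j\|/n-2$. Client $J_j$ receives total weight at least $2\gamma h_j$ in its epoch, and $e^{\Lambda/16}=M^3$. A hit would thus give

$$\sqrt{\mathrm{Err}}\ge\frac1T\sum_t\|g^t-\bar g^t\|\ge\frac KT\Big(\frac{16M^2}n-2\Big)\ge\frac{16M-2}{2N}>1 .$$

Hence there is no hit, and $\tau=N$.

**Small error spreads the weights.** Call a round *accurate* if $\|g^t-\bar g^t\|\le1/4$. At most $K/\gamma=M/8$ clients reach weight $\gamma$ in one epoch, so the last coordinate of $\bar g^t$ is at most $3/16$. In an accurate round, the clients with $s_m^t=0$ must therefore receive total weight at least $1/2$. If at least half the rounds of epoch $j$ are accurate, then

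$$\bar h_j\ge\frac{K/4}{2\gamma M}=\frac1{64}.$$

When $\mathrm{Err}<1/512$, at most $T/32\le NK/16$ rounds are inaccurate. Thus $\bar h_j\ge1/64$ in all but at most $N/8$ epochs.

By Hoeffding's inequality, at least $N/4$ epochs are idle, except with probability $e^{-N/72}$. If this holds and $\mathrm{Err}<1/512$, the sum on the left of (6) is at least $N/512$. Markov's inequality gives

$$\Pr[\mathrm{Err}<1/512]\le e^{-N/72}+512\cdot34\sqrt{n^3\Lambda^3/N}.$$

This is at most $0.1$ when $c$ is small enough. Since $\nu^2/5000<1/512$, the theorem follows. $\blacksquare$

## Appendix G: Proof of Theorem 3.9

Keep $n$, $v$ and the random ordering from Appendix F. Put $N=\lfloor B/W\rfloor$ and $\Lambda=16\ln(DM^3T^2)$. For small $c_W$, the conditions of Appendix E hold.

An honest client sends

$$g_m^t=w^t+(\xi_m^t/n,\ \pm\mathbf e_m,\ 0),$$

with a new independent cube vector and uniform sign in each round. This is an unbiased gradient of $\|w\|^2/2$ whose noise has squared norm at most 2.

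The Byzantine clients behave in the same way, except that $J_j$ adds $a_j/n$ to its first block in round $j-1$, for $j\le N$. The response is $h_j=M\alpha_{J_j}^{j-1}/W\in[0,1]$. The attackers can read it from consecutive models, because the second block of $g^t-w^t$ has entries $\pm\alpha_m^t$.

Lemma E.1 applies for the same reasons as before. The clients $J_1,\dots,J_{j-1}$ receive total weight at most $NW/M\le1/3$. Since $J_j$ is uniform among the others, $f_j(0)\ge1/(2W)$. For small $c_W$,

$$\Pr[\text{no hit}]\le\frac{\mathbb E\tau}N\le200W\sqrt{n^3\Lambda^3/N}\le0.1 .$$

At a hit in round $t$,

$$\|g^t-w^t\|\ge\frac{e^{\Lambda/16}}{Mn}-1\ge\frac{DMT^2}2 .$$

Now $w^{t+1}=(1-\eta)w^t-\eta(g^t-w^t)$ and $1/T\le\eta\le1$. One of $w^t$ and $w^{t+1}$ therefore has norm at least $DMT/4$. As $M\ge6$ for small $c_W$,

$$\frac1T\sum_{t=0}^T\|\nabla F(w^t)\|^2\ge\frac{D^2M^2T}{16}\ge D\sigma^2.\qquad\blacksquare$$
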